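# The Price of a Score: Optimal Token Rankings for KV-Cache Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many key-value (KV) cache eviction methods score each token once and meet any memory budget by dropping the lowest scores. Their eviction sets are therefore nested, while the optimal sets need not be. DropKV shows that one such score is within a factor of about $1/c$ of optimal when the value residuals lie in a cone of half-angle $\arccos c$. We ask how well the best possible score can do, given the whole cache and unlimited computation. Up to a rounding term that vanishes with the context length, the answer is $\Theta\big(1/(c\log(1/c))\big)$ as $c\to0$. If only $m$ budgets must be served, it is $(1+o(1))\,(2c)^{-(1-1/m)}/m$ for each fixed $m$. If each budget may choose among $r\ge2$ scores, it falls to $\Theta(c^{-1/r})$. We also show that a fixed head dimension gives a polynomial improvement over $1/c$. The upper bounds are attained by convex programming, and the lower bounds need no complexity assumption.

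## 1 Introduction

The KV cache of a large language model grows linearly with the context, and eviction is a standard way to contain it. The usual design gives every token a score and removes the $k$ lowest [1, 2, 3]. One list of scores then serves every $k$. This lets a system divide memory among heads after scoring [4], shrink a cache in stages [5], or train one scorer for all budgets [12].

Zhang et al. [1] recently proved an approximation guarantee for this design. Their method, DropKV, scores a token by the output perturbation that its removal alone would cause. Under a cone condition with constant $c$, the joint perturbation is at most about $1/c$ times the optimum. They measure a median $c$ near $0.1$ on three long-context models, and they motivate scoring by the NP-hardness of the joint problem.

Scoring also has a cost that is unrelated to computation. Optimal eviction sets exploit cancellation among residuals, and a token that helps at one budget can hurt at the next. A score must commit to a single order. We ask how much of the factor $1/c$ is due to DropKV's particular score, and how much every score must pay.

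**Contributions.**

- **The Price of One Ranking:** The optimal factor is $\Theta(c^{-(1-1/q)}/q)$, where $q=\min\{m,\lceil\ln(1/c)\rceil\}$ and $m$ is the number of budgets. For fixed $m$ we also find the leading constant (Theorem 1).
- **Scores That Attain It:** Convex programming and random rounding produce such a ranking (Proposition 1). Scores that inspect one token at a time cannot beat $1/c$ (Proposition 2).
- **The Price of Several Rankings:** With $r\ge2$ rankings, the optimal factor over all budgets is $\Theta(c^{-1/r})$ (Theorem 2). For small $c$, a second score helps far more than any improvement of the first.
- **The Role of Dimension:** In fixed dimension $d$, the exponent of $1/c$ lies between $1-1/d$ and $1-1/(2d)$ (Theorem 3).

## 2 Background and Related Work

### 2.1 Attention and the KV Cache

An attention head caches a key and a value $v_j\in\mathbb R^d$ for each of $n$ tokens. A query determines softmax weights $p_j>0$ summing to one, and the output is $a=\sum_jp_jv_j$. Eviction deletes some tokens and renormalizes the remaining weights.

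### 2.2 KV-Cache Eviction

H2O [3] and SnapKV [2] score tokens by attention. CriticalKV [6] bounds the output perturbation, and AnDPro [7] relaxes it to a convex problem. CAOTE [8] and DropKV [1] use the exact single-token perturbation. The joint problem is NP-hard [1, 9, 10], and without further structure it is hard to approximate within any factor [10]. To our knowledge, DropKV's bound is the best previous multiplicative guarantee for one ranking used at all budgets.

Two other papers are close to our question. Mirzanejad [11] shows that ranking by exact single-token losses can be arbitrarily bad at a fixed budget. That bound concerns one particular score, with no cone condition. Moschella et al. [12] reduce eviction to ranking when the optimal sets are nested, and note that nestedness can fail for general rewards. We determine the cost of that failure for the output perturbation.

### 2.3 Incremental Optimization

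Nested solutions for all cardinalities have been studied for clustering and covering problems by Mettu and Plaxton [13], Chrobak et al. [14], and Lin et al. [15]. Our upper bounds in Theorems 1 and 2 adapt the device, used in [14, 15], of uniting solutions along a geometric scale of costs. Shifting the scale at random is also standard there, and [14] observes that fractional problems allow this to be derandomized.

Our objective is not monotone, so a union can destroy cancellation. The main new ingredients are a construction showing that this loss is unavoidable, and a linear-dependence argument that repairs part of it in low dimension.

## 3 Method

### 3.1 Attention-Output Perturbation

Let $x_j=p_j(a-v_j)$ be the weighted residual of token $j$, and let $P_J=\sum_{j\in J}p_j$. Evicting $J$ changes the output to $(a-\sum_{j\in J}p_jv_j)/(1-P_J)$. The norm of the change is therefore [1, Lemma 1]
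$$F(J)=\frac{\big\|\sum_{j\in J}x_j\big\|}{1-P_J}.$$

As in [1], eviction is restricted to a candidate pool $\mathcal L$, of size $N$. We identify a budget with the number $k\ge1$ of evicted tokens, and set
$$F_k^*=\min\{F(J):J\subseteq\mathcal L,\ |J|=k\}.$$
We assume $x_j\ne0$ on the pool, since tokens with $x_j=0$ can be ranked first.

### 3.2 Rankings and Schedules

A *ranking* is an ordering of $\mathcal L$. At budget $k$ it evicts the set $J_k$ of its first $k$ tokens. Every budget-independent score defines a ranking, and so does every procedure that evicts in stages.

For $z\in[0,1]^{\mathcal L}$, write $|z|=\sum_jz(j)$ and $Xz=\sum_jz(j)x_j$. Define
$$\phi(k)=\min\{\|Xz\|:z\in[0,1]^{\mathcal L},\ |z|=k\}\ \le\ F_k^* .$$
Scaling $z$ down shows that $\phi$ is nondecreasing. It is positive under the cone condition below.

A *schedule* on a budget set $\mathcal K$ is a family $(z_k)_{k\in\mathcal K}$ in $[0,1]^{\mathcal L}$ such that $|z_k|=k$, and $z_k\le z_{k'}$ whenever $k\le k'$. Inequalities, maxima and positive parts of vectors are taken coordinatewise. The *ratio* of a schedule is $\max_{k\in\mathcal K}\|Xz_k\|/\phi(k)$.

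### 3.3 Computing the Scores

**Algorithm 1: Ranking from a schedule.** The input is $(x_j)_{j\in\mathcal L}$ and a set $\mathcal K$ of $m$ budgets.

1. Compute $\phi(k)$ for each $k\in\mathcal K$.
2. Find a schedule of minimum ratio.
3. Set $z_0=0$ and $z_N=\mathbf 1$, and interpolate linearly to define $z_t$ for $t\in[0,N]$.
4. Draw independent scores $T_j$ with $\Pr[T_j\le t]=z_t(j)$.
5. At budget $k$, evict the $k$ tokens of smallest score.

Steps 1 and 2 are second-order cone programs of polynomial size. They can be solved to any desired accuracy, and we treat their solutions as exact.

## 4 Theoretical Guarantees

We use the two assumptions of [1], with $0<c<1$. All proofs are in Appendix A.

**Assumption 1 (Small Eviction Probabilities).** We have $p_j\le\varepsilon$ for all $j\in\mathcal L$, and $k\varepsilon<1$ for every budget $k$.

**Assumption 2 (Cone Condition).** Some unit vector $u$ satisfies $\langle u,x_j\rangle\ge c\|x_j\|$ for all $j\in\mathcal L$.

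Under these assumptions, DropKV achieves $F(J_k)\le F_k^*/[c(1-\varepsilon)(1-k\varepsilon)]$.

Define the *price* $\rho_m(c)$ as the supremum of the minimum ratio of a schedule. The supremum is over all pools satisfying Assumption 2, in any dimension, and all sets of at most $m$ budgets. Let $\rho_\infty(c)=\sup_m\rho_m(c)$. Our first result shows that the price is exactly the best factor for actual rankings in long contexts.

**Proposition 1 (Schedules and Rankings).** Let $\delta=\max_{j\in\mathcal L}\|x_j\|$ and $\mathcal E=3\delta\sqrt{N\ln(2m)}$.

(a) Under Assumptions 1 and 2, with probability at least $1/2$, Algorithm 1 satisfies
$$F(J_k)\le\frac{\rho_m(c)\,F_k^*+\mathcal E}{1-k\varepsilon}\qquad\text{for all }k\in\mathcal K. \tag{1}$$

(b) Let $\rho<\rho_m(c)$ and $0<\eta<1$. There is a cache with at most $m$ budgets that satisfies both assumptions, with $N\varepsilon\le\eta$ and $\mathcal E\le\eta\min_{k\in\mathcal K}F_k^*$, on which every ranking, even a random one, has $\mathbb E F(J_k)>\rho F_k^*$ at some budget.

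If some budget evicts a constant fraction of the pool, Assumption 1 forces $\varepsilon=O(1/N)$. In that case $\mathcal E=O\big(\sqrt{\ln(2m)/N}\big)\max_j\|a-v_j\|$.

**Theorem 1 (One Ranking).**

(a) For each fixed $m$, as $c\to0$,
$$\rho_m(c)=\frac{1+o(1)}{m}\Big(\frac1{2c}\Big)^{1-1/m}.$$

(b) As $c\to0$,
$$\frac{1/8}{c\ln(1/c)}\le\rho_\infty(c)\le\frac{1/2+o(1)}{c\ln(1/c)}.$$

(c) For all $m$ and $c$, $\rho_m(c)=\Theta\big(c^{-(1-1/q)}/q\big)$ with $q=\min\{m,\lceil\ln(1/c)\rceil\}$ and absolute constants.

Thus two budgets cost $\Theta(c^{-1/2})$ and three cost $\Theta(c^{-2/3})$. The latter lower bound holds even at the retention levels 30%, 10% and 5% used in [1] (Appendix A.3).

Throughout, put
$$\kappa=\frac{1+c}{2c},\qquad \tau=\frac{\sqrt{1-c^2}}{c}.$$
The next result shows why improving the order $1/c$ requires both global information and a rounding term.

**Proposition 2 (Local Scores and Small Pools).**

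(a) We have $\rho_\infty(c)\le1/c$. Any rule that scores token $j$ by a function of $(p_j,v_j,a)$ and breaks ties by position has $F(J_k)=F_k^*/c$ on some arbitrarily large caches satisfying both assumptions.

(b) There is a pool of four tokens satisfying both assumptions on which every ranking has $F(J_k)\ge(\tau/4)F_k^*$ for some $k$.

Now let the budgets be partitioned into $r$ classes, each with its own schedule. Write $\rho^{(r)}(c)$ for the resulting price, with no limit on the number of budgets.

**Theorem 2 (Several Rankings).** For every $r\ge2$,
$$\frac{\tau^{1/r}}{48}\le\rho^{(r)}(c)\le\Big(1+\frac1r\Big)(1+r\kappa)^{1/r}.$$
Hence $\rho^{(r)}(c)=\Theta(c^{-1/r})$ with absolute constants.

Finally, let $\rho_\infty(c;d)$ be the price of one ranking for pools in $\mathbb R^d$.

**Theorem 3 (Head Dimension).** With $q=\min\{d,\lceil\ln(1/c)\rceil\}$,
$$\Omega\big(c^{-(1-1/q)}/q\big)\le\rho_\infty(c;d)\le48\,c^{-(1-1/(2d))}.$$

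The proof of Proposition 1 also transfers Theorems 2 and 3 to actual rankings.

**Numerical Values of the Bounds.** The table evaluates our upper bounds, using (4) and (5) below and Theorem 2. It omits $\mathcal E$ and the factors involving $\varepsilon$. The entries are proved bounds, not measurements.

| $c$ | DropKV | 2 budgets | 3 budgets | All budgets | All, $r=2$ | All, $r=4$ |
|---|---|---|---|---|---|---|
| 0.1 | 10 | 2.18 | 3.35 | 5.86 | 5.20 | 2.74 |
| 0.01 | 100 | 4.56 | 8.48 | 23.2 | 15.2 | 4.72 |

**Robustness Analysis.** Consider a window of $w$ queries, each satisfying the assumptions with its own cone axis. The upper bounds of Theorems 1 and 2 hold for the summed perturbation, without the factor $\sqrt w$ of [1, Proposition 1]. Under the approximate cone condition of [1], with outlier mass $\mu$, the upper bounds of Theorem 1 hold with $F_k^*+(1+c)\mu$ in place of $F_k^*$. See Appendix A.6.

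## 5 Discussion and Limitation

In the worst case, the best ranking for all budgets improves on DropKV's factor by only a logarithm. Most of that factor is the cost of committing to one order. Polynomial gains come from fewer budgets, a second ranking, or low dimension.

Two gaps remain: the constant in Theorem 1(b), and the exact exponent in Theorem 3. Our lower bounds are informative only for small $c$, and they do not claim that trained models are worst cases. As in [1], the guarantees concern the observed queries and the optimum within the pool. We ran no experiments, and Algorithm 1 costs more than DropKV's single scoring pass.

## Appendix A: Theoretical Analysis

Write $G(z)=\sum_jz(j)\|x_j\|$. For $z\ge0$, Assumption 2 gives
$$\|Xz\|\le G(z)\le\langle u,Xz\rangle/c\le\|Xz\|/c. \tag{2}$$
A vector $hu+y$ with $y\perp u$ satisfies the cone condition exactly when $\|y\|\le\tau h$.

Any vectors $x_1,\dots,x_N$ arise from a cache. Choose $\varepsilon<1/N$, and give token $j$ weight $\varepsilon$ and value $-x_j/\varepsilon$. Add one token outside the pool, with weight $1-N\varepsilon$ and value $\sum_jx_j/(1-N\varepsilon)$. Choose keys whose logits are the logarithms of these weights. Then $a=0$ and $p_j(a-v_j)=x_j$. In this *equal-weight cache*, the denominator of $F(J)$ depends only on $|J|$.

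### A.1 From Schedules to Rankings

**Proof of Proposition 1.** (a) The scores are almost surely distinct. Let $S_k=\{j:T_j\le k\}$. One of $S_k$ and $J_k$ contains the other, so
$$\|X(\mathbf 1_{J_k}-z_k)\|\le D_k:=\|X(\mathbf 1_{S_k}-z_k)\|+\delta\,\big||S_k|-k\big|.$$
The coordinates of $\mathbf 1_{S_k}$ are independent, with means $z_k(j)$ and variances at most $1/4$. By Jensen's inequality, each term of $D_k$ has mean at most $\delta\sqrt N/2$.

Changing one score changes $D_k$ by at most $2\delta$. The bounded-differences inequality [16] gives
$$\Pr[D_k>\delta\sqrt N+t]\le e^{-t^2/(2N\delta^2)}.$$
Take $t=\delta\sqrt{2N\ln(2m)}$ and a union bound. With probability at least $1/2$,
$$\|X(\mathbf 1_{J_k}-z_k)\|\le\mathcal E\qquad\text{for all }k\in\mathcal K. \tag{3}$$
Now (1) follows from $\phi(k)\le F_k^*$ and $P_{J_k}\le k\varepsilon$.

(b) Choose a pool of size $N_0$ and a budget set on which every schedule has ratio at least $\rho'>\rho$. Replace each $x_j$ by $h$ copies of $x_j/h$, and each budget $k$ by $hk$. Use the equal-weight cache with $\varepsilon=\eta/(hN_0)$. Then $\mathcal E=O(h^{-1/2})$.

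Averaging an indicator vector over the copies preserves its image under $X$. This observation, and (3) applied to a single budget, give
$$\phi(k)\le(1-hk\varepsilon)F_{hk}^*\le\phi(k)+\mathcal E,$$
where $\phi$ refers to the original pool. Averaging the vectors $\mathbb E\mathbf 1_{J_{hk}}$ over the copies produces a schedule for the original pool. By convexity, some $k$ therefore has
$$(1-hk\varepsilon)\,\mathbb EF(J_{hk})\ge\rho'\phi(k).$$
Taking $h$ large completes the proof. ∎

Both arguments preserve the dimension. For $r$ deterministic rankings, round each class separately in (a), and assign each budget to its best ranking in (b).

**Proof of Proposition 2.** (a) Rank the tokens by $\|x_j\|$. Then $\mathbf 1_{J_k}$ minimizes $G(z)$ subject to $|z|=k$, so (2) gives ratio at most $1/c$.

For the second claim, take $k$ even and a unit vector $e\perp u$. Use the equal-weight cache with $k$ copies of $(u+\tau e)/k$ followed by $k$ copies of $(u-\tau e)/k$. The rule evicts $k$ equal vectors, whose sum has norm $\sqrt{1+\tau^2}=1/c$. The optimum takes $k/2$ of each type and has norm $1$.

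(b) Use the equal-weight cache with vectors $|t|u+\tau te$ for $t=1,1,-1,-2$. The pair $\{1,-1\}$ sums to $2u$, and the triple $\{1,1,-2\}$ sums to $4u$. The sums of $t$ over $J_2$ and $J_3$ are distinct integers. One of them is nonzero, and the corresponding vector sum has norm at least $\tau$. ∎

### A.2 Upper Bound for One Ranking

**Lemma 1 (Unions).** Suppose $z\geq 0$, $\|Xz\|\le s$ and $G(z)\le s/c$. Then $\|X\max(z',z)\|\le\|Xz'\|+\kappa s$ for every $z'\ge0$.

*Proof.* Put $y=(z-z')_+$, so that $0\le y\le z$ and $\max(z',z)=z'+y$. We have both $\|Xy\|\le G(y)$ and $\|Xy\|\le s+G(z-y)$. Adding them gives $2\|Xy\|\le s+s/c$. ∎

**Lemma 2 (Exact Sizes).** Let $k_1<\dots<k_m$ and $s_1\le\dots\le s_m$. Suppose $\bar z_1\le\dots\le\bar z_m$ lie in $[0,1]^{\mathcal L}$, with $|\bar z_i|\ge k_i$ and $\|X\bar z_i\|\le s_i$. Then some schedule has $\|Xz_{k_i}\|\le s_i$ for all $i$.

*Proof.* Let $z_{k_i}$ be the first point of size $k_i$ on the monotone polygonal path through $0,\bar z_1,\dots,\bar z_m$. It is a convex combination of $0,\bar z_1,\dots,\bar z_i$. ∎

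**Lemma 3 (Random Cuts).** For $m\ge2$ and every $Y>0$,
$$\rho_m(c)\le\frac1Y\max\Big\{\Big(1+\frac Ym\Big)^m-1,\ \Big(1+\frac Y{m-1}\Big)^{m-1}-1+\kappa\Big\}, \tag{4}$$
$$\rho_\infty(c)\le\frac{e^Y-1+\kappa}{Y}. \tag{5}$$

*Proof.* Since $(1+Y/m)^m$ increases to $e^Y$, it suffices to prove (4) for exactly $m$ budgets $k_1<\dots<k_m$. Let $z_i^*$ attain $s_i=\phi(k_i)$. Put $y_i=s_{i+1}/s_i-1\ge0$ for $i<m$. Define positions $t_1=0$, $t_{i+1}=t_i+y_i$ for $i<m$, and $t_{m+1}=\infty$.

Draw $\xi$ uniformly from $[0,Y)$. Call $l$ a *cut* if $[t_l,t_{l+1})$ meets the grid $\xi+Y\mathbb Z$. In particular, $m$ is always a cut. Let $b(i)$ be the least cut that is at least $i$, and set
$$\hat z_i=\max\{z_l^*:l\text{ is a cut},\ l\le b(i)\}.$$
These vectors increase with $i$, and $|\hat z_i|\ge k_i$. By (2) and Lemma 1,
$$\|X\hat z_i\|\le s_{b(i)}+\kappa\sum_{l<i,\ l\text{ a cut}}s_l .$$
An index $l<m$ is a cut with probability at most $y_l/Y$. The last sum therefore has mean at most $\sum_{l<i}y_ls_l/Y=(s_i-s_1)/Y$.

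For $l\ge i$, let $y_l'$ be the length of $[t_l,t_{l+1})\cap[t_i,t_i+Y)$. These lengths sum to $Y$, and $\Pr[b(i)=l]=y_l'/Y$. If $y_l'>0$, then $y_j'=y_j$ for $i\le j<l$. Telescoping and the AM–GM inequality give
$$\frac{\mathbb Es_{b(i)}}{s_i}=\frac1Y\sum_{l=i}^my_l'\prod_{j=i}^{l-1}(1+y_j')=\frac{\prod_{l=i}^m(1+y_l')-1}{Y}\le\frac{\big(1+\frac{Y}{m-i+1}\big)^{m-i+1}-1}{Y}.$$
Put $\bar z_i=\mathbb E\hat z_i$. By convexity, $Y\|X\bar z_i\|/s_i$ is at most the first entry of the maximum in (4) when $i=1$, and at most the second when $i\ge2$. Lemma 2 finishes the proof. ∎

The table uses $Y=2\sqrt\kappa$ for two budgets. For $c=0.1$ and $0.01$ respectively, it uses $Y=4.64$ and $10.4$ for three budgets, and $Y=1.77$ and $3.14$ for all budgets.

### A.3 Lower Bound and Proof of Theorem 1

At the $i$-th budget, the construction forces the eviction of a large group $B_i$. Its residual can be cancelled in two ways. One uses a token $C_i$, which is harmful at every later budget. The other uses $B_{i+1}$, which introduces a larger residual in a new direction.

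**Construction.** Fix $m\ge2$, $R>1$ and an integer $M\ge2$. Let $u,e_1,\dots,e_{m-1}$ be an orthonormal basis of $\mathbb R^m$. Put
$$f_0=f_m=0,\qquad f_l=\tau R^le_l,\quad h_l=R^l+R^{l-1}\quad(1\le l<m),\qquad h_m=2R^m+R^{m-1}.$$
The pool consists of:

- for $1\le l\le m$, a group $B_l$ of $M^{m+1-l}$ equal vectors with sum $h_lu+f_l-f_{l-1}$;
- for $1\le l<m$, a singleton $C_l$ with vector $R^lu-f_l$.

All these vectors satisfy the cone condition. Let $A_i=B_1\cup\dots\cup B_i\cup C_i$, with $C_m=\emptyset$, and take the budgets $k_i=|A_i|$. The sum over $A_i$ is $(1+2\sum_{l=1}^iR^l)u$. Hence
$$\phi(k_i)\le QR^i,\qquad Q=\frac{2R}{R-1}.$$
For $z\in[0,1]^{\mathcal L}$, let $\beta_l$ be its average on $B_l$, and let $\gamma_l$ be its value on $C_l$. Put $\eta=(m+2)/M$.

**Lemma 4 (Conflicting Constraints).** Suppose $|z|=k_i$ and $\|Xz\|\le\rho\,\phi(k_i)$, and let $\lambda=\rho Q$. Then
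$$\gamma_l\le\eta+\frac{\lambda R^{i-l}}\tau\qquad(l<i), \tag{6}$$
$$\sum_{l=i}^{b-1}\gamma_l\ge1-\eta-\frac{\lambda R}{\tau(R-1)}-\frac{\lambda R^i}{h_b}\qquad(i<b\le m). \tag{7}$$

*Proof.* We have $N-k_i\le(m+2)M^{m-i}$, while $|B_l|\ge M^{m+1-i}$ for $l\le i$. Thus $\beta_l\ge1-\eta$ for $l\le i$.

The $e_l$-coordinate of $Xz$ is $\tau R^l(\beta_l-\beta_{l+1}-\gamma_l)$, so
$$|\beta_l-\beta_{l+1}-\gamma_l|\le\lambda R^{i-l}/\tau.$$
For $l<i$ we have $\beta_l-\beta_{l+1}\le\eta$, which gives (6). Summing over $i\le l<b$ gives
$$\sum_{l=i}^{b-1}\gamma_l\ge\beta_i-\beta_b-\frac{\lambda R}{\tau(R-1)}.$$
Every vector has a positive $u$-coordinate, so $h_b\beta_b\le\langle u,Xz\rangle\le\lambda R^i$. This gives (7). ∎

**Proof of Theorem 1.** The case $m=1$ is immediate, since $\rho_1=1$. Let $m\ge2$ and $\tau>2$. Choose $R=(\tau/2)^{1/m}$, so that $h_m\ge\tau$.

Consider a schedule of ratio $\rho$. Apply (7) with $i=1$ and $b=m$. By monotonicity, each $\gamma_l$ at the first budget is at most its value at budget $k_{l+1}$. By (6), that value is at most $\eta+\lambda R/\tau$. Therefore
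$$1-m\eta\le\frac{\lambda R}{\tau}\Big(m+\frac1{R-1}\Big).$$
Substitute $\lambda=2\rho R/(R-1)$ and $\tau=2R^m$, and let $M\to\infty$. We obtain
$$\rho_m(c)\ge\frac{(1-1/R)\,R^{m-1}}{m+1/(R-1)},\qquad R=(\tau/2)^{1/m}. \tag{8}$$

(a) For fixed $m$ we have $R\to\infty$, so (8) gives the lower bound. In (4), take $Y=m(\kappa^{1/m}-1)$. The first entry of the maximum is $\kappa-1$, and the second is $\kappa+O(\kappa^{1-1/m})$. Since $\kappa\sim\tau/2\sim1/(2c)$, the bounds match.

(b) For the upper bound, take $Y=\ln\kappa-\ln\ln\kappa$ in (5). For the lower bound, use (8) with $m=m_0:=\lfloor\log_4(\tau/2)\rfloor$. Then $R\to4$, and the right side of (8) is asymptotic to
$$\frac{3\ln4}{32}\cdot\frac1{c\ln(1/c)}.$$
The constant exceeds $1/8$.

(c) When $c$ is bounded away from zero, the claim follows from $1\le\rho_m\le1/c$. So assume $c$ is small.

If $2\le m\le m_0$, then $q=m$ and $\kappa^{1/m}\ge R\ge4$. With $Y$ as in (a), both entries of the maximum in (4) are at most $2\kappa$. Thus
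$$\frac{(\tau/2)^{1-1/m}}{2m}\le\rho_m(c)\le\frac{8\kappa^{1-1/m}}{3m}.$$
If $m>m_0$, then $\rho_{m_0}\le\rho_m\le\rho_\infty$, and both ends are $\Theta(1/(c\ln(1/c)))$ by the proof of (b). This is the claimed order, because $q=\Theta(\ln(1/c))$. ∎

**Prescribed budgets.** In deriving (8), the group sizes enter only through $\beta_i\ge1-(N-k_i)/|B_i|$ at budget $k_i$. So $m\eta$ can be replaced by $\sum_i(N-k_i)/|B_i|$.

Take $m=3$, and let $B_1,B_2,B_3$ contain 70%, 20% and 5% of a long cache, up to $O(1)$ tokens. All other tokens except $C_1$ and $C_2$ lie outside the pool. The sum tends to $25/70+5/20<2/3$. Hence (8) holds, up to a factor of three, at retention levels 30%, 10% and 5%.

### A.4 Proof of Theorem 2

For $s>0$, let $z^s$ maximize $|z|$ over $z\in[0,1]^{\mathcal L}$ with $\|Xz\|\le s$. Then $|z^s|\ge k$ whenever $s\ge\phi(k)$.

**Upper bound.** Put $\Lambda=(1+r\kappa)^{1/r}$. Give budget $k$ the index $i=\lceil\log_\Lambda\phi(k)\rceil$ and the class $i\bmod r$. Let
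$$\bar z_i=\sup_{l\ge0}z^{\Lambda^{i-lr}}.$$
These vectors increase within each class, and $|\bar z_i|\ge k$. By Lemma 1 and continuity,
$$\|X\bar z_i\|\le\Lambda^i\Big(1+\frac\kappa{\Lambda^r-1}\Big)\le\Big(1+\frac1r\Big)\Lambda\,\phi(k).$$
Apply Lemma 2 to each class.

**Lower bound.** Let $g=\lfloor r^{-1}\log_2\tau\rfloor$. If $g<1$, the claim follows from $\rho^{(r)}\ge1$. Otherwise put $g'=(r-1)g+1>g$. Use the construction of A.3 with $R=2$ and $m=g+g'=rg+1$.

Some class contains at least $g+1$ of the indices $1,\dots,m$. We claim that two of them differ by an amount in $[g,g']$. This is Katona's cycle argument [17]. Suppose not, and let $i_0$ be the smallest index in the class. Every other index then has the form $i_0+t$ or $i_0+g'+t$ with $1\le t\le g-1$. There are at least $g$ other indices, so two share the same $t$. They differ by $g'$, a contradiction.

Choose $i<i'$ in one class with $g\le i'-i\le g'$, and let $\rho$ be the ratio of its schedule. Here $\lambda=4\rho$. Apply (7) at $i$ with $b=i+g\le i'$, and apply (6) at $i'$ for $i\le l<b$. Monotonicity and $h_b\ge2^b$ give
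$$1-m\eta\le\lambda\Big(\frac2\tau+2^{-g}+\frac{2^{g'+1}}\tau\Big)\le6\lambda\,2^{-g},$$
where the last step uses $\tau\ge2^{g+g'-1}$. Letting $M\to\infty$ yields $\rho^{(r)}(c)\ge2^g/24\ge\tau^{1/r}/48$.

For the final assertion, the upper bound is at most $3c^{-1/r}$. Also $\tau\ge1/(2c)$ when $c\le\sqrt3/2$, and $\rho^{(r)}\ge1$ covers larger $c$. ∎

### A.5 Proof of Theorem 3

The construction with $\min\{d,m_0\}$ budgets lies in $\mathbb R^d$, so the proof of Theorem 1(c) gives the lower bound.

For the upper bound, let $R$ be the largest power of two not exceeding $c^{-1/(2d)}$. If $R=1$, Proposition 2(a) suffices. Assume $R\ge2$, and put $\alpha=2/R$.

A *level* is a number $2^i$ with $i\in\mathbb Z$. With $z^s$ as in A.4, let $U^s$ be the supremum of $z^{s'}$ over levels $s'\le s$. By (2),
$$0\le y\le U^s\quad\Longrightarrow\quad\|Xy\|\le2s/c. \tag{9}$$

The next lemma finds a level at which the error caused by a union can be cancelled.

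**Lemma 5 (A Repairable Union).** For every level $S$, there are a level $\sigma\in[S/R^{2d-1},S/R]$ and a vector $0\le y\le z^S$ such that $E=X(z^\sigma-z^S)_+$ satisfies
$$\|E+\alpha Xy\|\le3S+\frac{2\sigma}{cR}.$$

*Proof.* For $1\le l\le d$, put $\sigma_l=SR^{1-2l}$ and $E_l=X(z^{\sigma_l}-z^S)_+$. Then $\|E_l\|\le\sigma_l/c$ and $0\le\langle u,E_l\rangle\le\sigma_l$.

The $d+1$ vectors $u,E_1,\dots,E_d$ are linearly dependent. Hence $\sum_l\nu_lE_l$ is a multiple of $u$ for some $\nu\ne0$. Choose $b$ maximizing $|\nu_b|R^{-b}$, and scale so that $\nu_b=1$. Then $|\nu_l|\le R^{l-b}$ for all $l$. Summing geometric series gives
$$\Big\|\sum_l\nu_lE_l\Big\|\le\sum_l|\nu_l|\sigma_l\le S,\qquad\sum_{l>b}|\nu_l|\|E_l\|\le\frac{2\sigma_b}{cR},\qquad\sum_{l<b}|\nu_l|\le\alpha. \tag{10}$$

The vectors $y_l^+=(z^S-z^{\sigma_l})_+$ and $y_l^-=\min(z^S,z^{\sigma_l})$ lie between $0$ and $z^S$. They satisfy
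$$Xy_l^+=E_l+Xz^S-Xz^{\sigma_l},\qquad Xy_l^-=-E_l+Xz^{\sigma_l}.$$
Thus $Xy_l^\pm$ is within $2S$ of $\pm E_l$. Set
$$y=\alpha^{-1}\sum_{l<b,\ \nu_l\neq0}|\nu_l|\,y_l^{\operatorname{sign}\nu_l}.$$
By the third bound in (10), $0\le y\le z^S$, and $\alpha Xy$ is within $2S$ of $\sum_{l<b}\nu_lE_l$. The first two bounds in (10) now give the claim with $\sigma=\sigma_b$. ∎

Start from a level $S_0\ge\phi(N)$. Apply Lemma 5 to $S_t$ to obtain $S_{t+1}=\sigma$, together with vectors $y^{(t)}$ and $E^{(t)}$. For a level $s\in(S_{t+1},S_t]$, define
$$\hat y^s=\begin{cases}y^{(t)},&s<RS_{t+1},\\ z^{S_t},&s\ge RS_{t+1},\end{cases}\qquad W^s=\sup_{t'\ge t}z^{S_{t'}},\qquad V^s=\max(U^s,\hat y^s),$$
and put $\bar z^s=(1-\alpha)W^s+\alpha V^s$.

The vectors $W^s$ increase with $s$. So do the $V^s$: within each interval because $y^{(t)}\le z^{S_t}$, and between intervals because $V^s\le U^{S_t}$ for $s\le S_t$. Both vectors have size at least $|z^s|$. Hence $\bar z^s$ increases with $s$, and $|\bar z^s|\ge|z^s|$.

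The vector $W^s$ exceeds $z^{S_t}+(z^{S_{t+1}}-z^{S_t})_+$ by a vector between $0$ and $U^{S_{t+2}}$, and $S_{t+2}\le s/R$. The vector $V^s$ exceeds $\hat y^s$ by a vector between $0$ and $U^s$. Using (9) and $\|E^{(t)}\|\le S_{t+1}/c\le s/c$, we get
$$\|X\bar z^s\|\le S_t+\|E^{(t)}+\alpha X\hat y^s\|+\frac{8s}{cR}.$$
The middle term is at most $3S_t+2s/(cR)$. When $s<RS_{t+1}$, this follows from Lemma 5. Otherwise it follows from $\|E^{(t)}\|\le s/(cR)$ and $\|Xz^{S_t}\|\le S_t$.

Since $S_t\le R^{2d-1}s$, we conclude that
$$\|X\bar z^s\|\le\Big(4R^{2d-1}+\frac{10}{cR}\Big)s\le24\,c^{-(1-1/(2d))}s.$$
For each budget $k$, use the level $s\in[\phi(k),2\phi(k))$ and apply Lemma 2. ∎

### A.6 Further Robustness Analysis

**Several queries.** Stack the weighted residuals as $x_j=(x_j^{(1)},\dots,x_j^{(w)})$, with the norm $\|x\|=\sum_t\|x^{(t)}\|_2$. Summing (2) over the queries gives $G(z)\le\|Xz\|/c$. Lemmas 1–3 and the upper bound in A.4 use only this inequality and the norm axioms.

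For rounding, take $\delta=\sum_t\max_j\|x_j^{(t)}\|_2$ and apply the variance bound to each query separately. Then (3) holds as before. The summed perturbation of a $k$-set $J$ lies between $\|X\mathbf 1_J\|$ and $\|X\mathbf 1_J\|/(1-k\varepsilon)$. Thus (1) holds for it, with the upper bounds of Theorems 1 and 2 in place of $\rho_m(c)$.

**Outliers.** The approximate cone condition [1, Assumption 3] requires the tokens outside the cone to satisfy $\sum\|x_j\|\le\mu$. Taking the inner product of $Xz$ with $u$ gives
$$c\,G(z)\le\|Xz\|+(1+c)\mu\qquad\text{for all }z\in[0,1]^{\mathcal L}.$$
Lemma 1 therefore applies to $z_i^*$ with $s_i=\phi(k_i)+(1+c)\mu$. These numbers are nondecreasing, so the proof of Lemma 3 and the rounding step go through unchanged.
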